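# Fixed Points in Polyadic Boolean Modal Logics: Tournaments and the Limits of ExpTime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jaakkola proved that satisfiability is ExpTime-complete for polyadic modal logic with negated relations, PML(¬), and, over a fixed finite vocabulary, for its extension PML(p,s,¬,∩) with permutations and intersection. We determine which boxes can carry least-fixed-point recursion without losing these bounds.

First, we show that the ordinary modal μ-calculus is undecidable over tournaments, and that the two-way μ-calculus over tournaments has a $\Sigma^1_2$-complete satisfiability problem. Secondly, we fix a finite vocabulary and a set $\mathcal B$ of terms. We add fixed points to PML(p,s,¬,∩), allowing least-fixed-point recursion through all diamonds but only through the boxes of $\mathcal B$. Satisfiability is ExpTime-complete if the terms in $\mathcal B$ are invariant under permutations and those of each arity form a chain. In every other case it is $\Sigma^1_2$-complete. Finally, the corresponding extension of PML(¬) is undecidable if $\mathcal B$ contains a relation together with its complement, and ExpTime-complete otherwise.

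## 1 Introduction

Modal logic remains decidable under many extensions, and the standard test of this robustness is the addition of fixed points [15]. The modal μ-calculus is in ExpTime even with converse and the global modality [14, 16]. Two-variable logic fails the test: Grädel, Otto and Rosen [3] showed that weak forms of recursion make it $\Sigma^1_1$-hard.

Boolean modal logics, which allow Boolean combinations of accessibility relations, lie between the two [6, 7]. Jaakkola [5] studied their polyadic versions. He obtained ExpTime upper bounds for PML(¬), and for PML(p,s,¬,∩) over a fixed finite vocabulary, by reducing both to polyadic modal logic with the global modality. He suggested that such reductions should extend to further logics. Since their target tolerates fixed points, it is natural to ask how much recursion they can carry.

Several related results are known. PDL with negated atomic programs is ExpTime-complete [8], and becomes $\Sigma^1_1$-complete when programs can also be intersected [2]. Two-variable logic with one well-founded relation is decidable [9]. To our knowledge, no classification for Boolean modal logics has been published.

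We give one in terms of the set $\mathcal B$ of boxes through which a least fixed point may recurse. For PML(p,s,¬,∩) over a fixed finite vocabulary, the ExpTime bound survives if the terms in $\mathcal B$ are symmetric and those of equal arity are comparable. Otherwise satisfiability is $\Sigma^1_2$-complete. For a binary $R$, for example, $\mathcal B=\{R\cap R^{-1},R\cup R^{-1}\}$ is on the easy side and $\mathcal B=\{R\}$ is on the hard side. For PML(¬), the only obstruction is recursion through both $[R]$ and $[\neg R]$.

The lower bounds come from tournaments. In a tournament each pair of worlds must be joined in one direction or the other, and a least fixed point can forbid a direction because it would close a cycle. We show that this makes the *ordinary* μ-calculus undecidable over tournaments, with one fixed subformula $\mu X.\psi$ and no converse or Boolean operators on relations. With converse we obtain $\Sigma^1_2$-completeness. Tournaments are definable with two variables, so this also raises the lower bound of [3] for two-variable fixed-point logic.

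Section 2 defines the logics. Sections 3 and 4 prove the lower bounds for tournaments. Sections 5 and 6 prove the classifications for PML(p,s,¬,∩) and PML(¬).

## 2 Preliminaries

A vocabulary $\tau$ is a nonempty set of relation symbols of arity at least two. As in [5], *terms* are built from symbols of equal arity by cyclic permutation $p$, swap $s$, complement $\neg$ and intersection $\cap$.

For a tuple $\bar w=(w_0,\dots,w_k)$ and a permutation $\gamma$ of $\{0,\dots,k\}$, let $\bar w\gamma=(w_{\gamma(0)},\dots,w_{\gamma(k)})$. Since $p$ and $s$ generate all permutations, for each term $T$ there is a term $T^\gamma$ that holds of $\bar w$ iff $T$ holds of $\bar w\gamma$.

For finite $\tau$, the *table* of $\bar w$ records which permutations of $\bar w$ belong to which relations. If $\bar w$ has table $\rho$, then the table of $\bar w\gamma$ depends only on $\rho$ and $\gamma$, and we denote it by $\rho\gamma$. Interpreting $\tau$ amounts to assigning tables to tuples in accordance with this rule. In particular, a tuple of distinct worlds can be given any table.

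We identify a term with the set of tables on which it holds. A term $T$ is *symmetric* if $T^\gamma=T$ for all $\gamma$. Since $T$ and $T^\gamma$ contain equally many tables, they are either equal or incomparable.

Formulas are in negation normal form:
$$\varphi::=\top\mid\bot\mid q\mid\neg q\mid X\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\langle T\rangle(\varphi_1,\dots,\varphi_k)\mid[T](\varphi_1,\dots,\varphi_k)\mid\mu X.\varphi\mid\nu X.\varphi .$$
The diamond holds at $w$ if some $(w,w_1,\dots,w_k)\in T$ has $w_i\Vdash\varphi_i$ for all $i$. The box holds if every such tuple has $w_i\Vdash\varphi_i$ for some $i$. Fixed points have their usual meaning. We use implications only with propositional antecedents.

A subformula is *inductive* if it has a free variable that is bound by $\mu$ or by an inductive $\nu$-subformula. Let $\mathcal F$ be a set of operators and $\mathcal B$ a decidable set of terms. Then $\mu_{\mathcal B}\mathrm{PML}(\mathcal F)[\tau]$ consists of the sentences over $\mathcal F$ and $\tau$ in which every inductive box has its term in $\mathcal B$. Diamonds are unrestricted, and all formulas of PML($\mathcal F$) are included.

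With negated relations, the global modality is definable:
$$\mathsf A\psi:=[R](\psi,\bot,\dots,\bot)\wedge[\neg R](\psi,\bot,\dots,\bot).$$
Its dual is $\mathsf E$. If $\psi$ is a sentence, these two boxes are not inductive.

We use the following known result. The automata in its proof are built from the closure of the input, so repeated subformulas are counted once.

**Proposition 1** ([14], extending [16]). *Satisfiability for the μ-calculus with binary relations, converse and the global modality is decidable in time $2^{n^{O(1)}}$, where $n$ is the number of distinct subformulas.*

A *graph model* has one binary relation $\to$, with modalities $\Box,\Diamond$ and converse modalities $\Box^-,\Diamond^-$. It is a *tournament* if it has no loops and exactly one edge between any two distinct worlds.

**Proposition 2.** *If $\neg\in\mathcal F$, satisfiability for $\mu_{\mathcal B}\mathrm{PML}(\mathcal F)[\tau]$ is ExpTime-hard and in $\Sigma^1_2$. Satisfiability for the two-way μ-calculus over tournaments is in $\Sigma^1_2$.*

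*Proof.* Global satisfiability for basic modal logic is ExpTime-hard. It reduces to our problem using $\mathsf A$ and $[R](\psi,\bot,\dots,\bot)$.

For the upper bounds, take a model and a winning strategy for the verifier in the evaluation game. Starting from the initial world, repeatedly add the worlds that the strategy chooses in finite plays over the worlds collected so far. After $\omega$ rounds we have a countable induced submodel. Terms keep their meaning in it, and the strategy still wins. Thus satisfiability says that there are a countable model and a strategy such that every play is won. This is a $\Sigma^1_2$ statement. ∎

Our reductions use finitely many *sorts*. Each sort is the conjunction of its own letter with the negated letters of the other sorts. For a sort $e$ we write $[e]\psi$ for $\Box(e\to\psi)$ and $\langle e\rangle\psi$ for $\Diamond(e\wedge\psi)$.

Two sorts are *joined* in a graph model if each world of one is adjacent, in at least one direction, to each world of the other. In a tournament any two different sorts are joined. A *sorted tournament* is a graph model in which every world has a sort, worlds of different sorts have exactly one edge between them, and there are no other edges.

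## 3 Satisfiability problem of the μ-calculus over tournaments

**Theorem 3.** *Satisfiability for the modal μ-calculus is $\Sigma^0_1$-hard over tournaments, over finite tournaments, and over the frames satisfying $\forall x\forall y\,(Rxy\vee Ryx)$. This holds already for basic modal formulas with one occurrence of a fixed sentence $\mu X.\psi$, where $\psi$ has no fixed points.*

Let $\Gamma_0=\{0,1,\epsilon\}^2$ and $\Gamma=\Gamma_0\cup\{\vdash,\dashv\}$. Let $h_1,h_2:\Gamma^*\to\{0,1\}^*$ be the morphisms that read the two components and erase the markers. We reduce from the following problem, which is the intersection problem for two-tape automata [11].

> Given regular languages $L,L'\subseteq{\vdash}\,\Gamma_0^*\,{\dashv}$, are there $u\in L$ and $v\in L'$ with $h_1(u)=h_1(v)$ and $h_2(u)=h_2(v)$?

It is $\Sigma^0_1$-hard by reduction from Post's correspondence problem [10]. The first component spells a nonempty sequence of indices. The second spells the corresponding upper word in $L$ and the lower word in $L'$.

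Write $u=u_0\dots u_n$ and $v=v_0\dots v_m$, and let $\sqsubseteq$ be the subsequence order. For $t\in\{1,2\}$ define
$$N_t=\{(i,j):h_t(u_0\dots u_i)\not\sqsubseteq h_t(v_0\dots v_j)\},$$
$$N_{t+2}=\{(i,j):h_t(v_0\dots v_j)\not\sqsubseteq h_t(u_0\dots u_i)\}.$$
Then $(u,v)$ is a solution iff $(n,m)$ belongs to none of $N_1,\dots,N_4$.

The rows $\{j:(i,j)\in N_c\}$ of each $N_c$ are linearly ordered by inclusion. In other words, $N_c$ is a Ferrers relation [12]. We will exploit the classical fact that such relations correspond to acyclic orientations of complete bipartite graphs.

Each $N_c$ also has an inductive definition. For $t\in\{1,2\}$, the *$t$-axioms* are the pairs $(a,\vdash)$ with $h_t(a)\ne\epsilon$. The *$t$-rules* are

- $(a,b,1,0)$, if $h_t(a)=\epsilon$;
- $(a,b,0,1)$, if $\epsilon\neq h_t(a)\ne h_t(b)$;
- $(a,b,1,1)$, if $\epsilon\ne h_t(a)=h_t(b)$.

For $t+2$ we take the mirror images: $(b,a)$ for each axiom $(a,b)$, and $(b,a,d',d)$ for each rule $(a,b,d,d')$.

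A set $M\subseteq\{0,\dots,n\}\times\{0,\dots,m\}$ is *$c$-closed* if it contains $(i,j)$ in both of the following cases:

- $(u_i,v_j)$ is a $c$-axiom;
- $(u_i,v_j,d,d')$ is a $c$-rule and $(i-d,j-d')\in M$.

**Lemma 4.** *$N_c$ is the least $c$-closed set.*

*Proof.* By symmetry, let $c\le2$. The axioms are correct, since a nonempty word is not a subsequence of the empty word. For each rule $(u_i,v_j,d,d')$ with $i\ge d$ and $j\ge d'$, comparing last letters shows that $(i,j)\in N_c$ iff $(i-d,j-d')\in N_c$. So $N_c$ is $c$-closed.

If $(i,j)\in N_c$, then $i>0$. Hence either $(u_i,v_j)$ is an axiom, or there is such a rule. Induction on $i+j$ shows that $(i,j)$ lies in every $c$-closed set. ∎

We now present the reduction. The sorts are $o$, and $\ell_c,r_c$ for $c\in\mathbb Z_5$. The elements of $\Gamma$ serve as propositional letters. The two words will be represented by paths
$$x_n^0\to\dots\to x_n^4\to x_{n-1}^0\to\dots\to x_0^4,\qquad y_0^0\to\dots\to y_0^4\to y_1^0\to\dots\to y_m^4, \tag{1}$$
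where $x_i^c\Vdash\ell_c\wedge u_i$ and $y_j^c\Vdash r_c\wedge v_j$. The operators
$$\mathsf L_c:=[\ell_{c+1}]\cdots[\ell_{c+5}],\qquad \mathsf R_c:=[r_{c+1}]\cdots[r_{c+5}]$$
move one letter along these paths. Their zeroth powers do nothing. The fixed sentence is
$$\delta:=\mu X.\Big((\ell_0\to\mathsf L_0X)\wedge(r_0\to\mathsf R_0X)\wedge\bigwedge_{c=1}^4\ \bigwedge_{c\text{-rules }(a,b,d,d')}\big(\ell_c\wedge a\to\mathsf L_c^{d}\,[r_c]\,\mathsf R_c^{d'}(b\to[\ell_c]X)\big)\Big).$$

Take finite automata for the reversal of $L$ and for $L'$, and use their transitions as further letters. Let $\alpha$ be the conjunction of the following formulas.

1. $\theta\to a$, for each transition $\theta$ reading $a$.
2. For each transition $\theta$ of the first automaton, $\ell_c\wedge\theta\to\langle\ell_{c+1}\rangle\theta$ for $0\le c<4$. If $\theta$ does not end in an accepting state, also $\ell_4\wedge\theta\to\langle\ell_0\rangle\bigvee\theta'$, where $\theta'$ ranges over the transitions that can follow $\theta$.
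3. The same for the second automaton and the sorts $r_c$.
4. $r_c\wedge b\to[\ell_c]\neg a$, for $1\le c\le 4$ and each $c$-axiom $(a,b)$.
5. $\ell_c\wedge{\dashv}\to[r_c]\neg{\dashv}$, for $1\le c\le4$.

Let $\iota,\iota'$ be the disjunctions of the initial transitions of the two automata, and put
$$\varphi:=o\wedge\langle\ell_0\rangle\iota\wedge\langle r_0\rangle\iota'\wedge\Box\big(\neg o\to(\alpha\wedge\delta\wedge\Box(\neg o\to\Box\neg o))\big).$$
The initial world acts as a spy point in the sense of [1]. We call a pair of distinct sorts *critical* if it contains $o$ or equals $\{\ell_c,r_c\}$ with $1\le c\le4$.

**Lemma 5.** *If there is a solution, then $\varphi$ holds in a finite sorted tournament in which each critical pair induces an acyclic graph. It remains true when edges are added inside sorts.*

*Proof.* Take the paths (1), labelled by accepting runs, and a root of sort $o$ with an edge to every other world.

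Between $\ell_c$ and $\ell_{c+1}$, orient every pair that is not a path edge from $\ell_{c+1}$ to $\ell_c$. Do the same for $r_c$ and $r_{c+1}$. For $1\le c\le4$, put $x_i^c\to y_j^c$ if $(i,j)\in N_c$, and $y_j^c\to x_i^c$ otherwise. Orient the remaining pairs of differently sorted worlds arbitrarily. Then $\mathsf L_c$ and $\mathsf R_c$ follow only path edges, and $\alpha$ holds by Lemma 4 and the choice of $u,v$.

Give $x_i^0$ rank $i$ and $y_j^0$ rank $m-j$. For $c\ge1$, let the rank of $x_i^c$ be the size of row $i$ of $N_c$. All other worlds have rank $0$. If $c\geq 1$ and $x_i^c\to y_j^c\to x_{i'}^c$, then $j$ lies in row $i$ but not in row $i'$. The rows are nested, so the rank drops. This proves acyclicity.

The body of $\delta$ requires $X$ only at worlds of smaller rank. This is clear for its first two conjuncts. Suppose a conjunct for a rule leads from $x_i^c$ to $y_j^c$ and then, in its last step, to $x_{i'}^c$. Then $(i,j)\in N_c$, because $N_c$ is $c$-closed, and the preceding observation applies. So $\delta$ holds everywhere, and $\varphi$ holds at the root. Edges inside sorts affect none of these checks. ∎

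**Lemma 6.** *If $\varphi$ has a model in which all critical pairs are joined, then there is a solution.*

*Proof.* Let $w\Vdash\varphi$, and let $D$ be the set of successors of $w$ that have a sort other than $o$. All worlds in $D$ satisfy $\alpha\wedge\delta$. Suppose that $x\in D$, that $x\to y$, and that $y$ has a sort other than $o$. Then $y\not\to w$, so $w\to y$ and $y\in D$.

We can therefore follow the diamonds of $\alpha$ inside $D$, building two paths until accepting states are reached. Each world of $D$ enters the fixed point $\delta$ at some ordinal stage. By the first two conjuncts of $\delta$, the stages decrease along the $\ell_0$-worlds and the $r_0$-worlds of these paths. So the paths are finite, and they have the form (1) for some $u\in L$ and $v\in L'$. Their worlds need not be distinct.

For $1\le c\le4$ let $M_c=\{(i,j):x_i^c\to y_j^c\}$. We claim that $M_c$ is $c$-closed. Suppose $(i,j)\notin M_c$, so that $y_j^c\to x_i^c$. By item 4, $(u_i,v_j)$ is not a $c$-axiom. If $(u_i,v_j,d,d')$ were a $c$-rule with $(i-d,j-d')\in M_c$, the corresponding conjunct of $\delta$ would follow the walk
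$$x_i^c\to\dots\to x_{i-d}^c\to y_{j-d'}^c\to\dots\to y_j^c\to x_i^c .$$
Then $x_i^c$ would enter the fixed point before itself. This proves the claim.

Lemma 4 gives $N_c\subseteq M_c$, and item 5 gives $(n,m)\notin M_c$. Hence $(u,v)$ is a solution. ∎

By adding edges inside sorts, the model of Lemma 5 can be placed in any of the three frame classes of Theorem 3. Lemma 6 applies to all three. This proves the theorem.

## 4 Satisfiability problem of the two-way μ-calculus over tournaments

**Theorem 7.** *Satisfiability for the two-way μ-calculus over tournaments is $\Sigma^1_2$-complete. Hardness holds even if $\Box^-$ is applied only to sentences.*

We go through an intermediate problem. Let $\chi(x)$ be a quantifier-free formula with one variable, built from $<$, $=$ and unary function symbols. A *monotone model* of $\chi$ is a nonempty well-order that satisfies $\forall x\,\chi$ and in which every function is monotone: $a\le a'$ implies $f(a)\le f(a')$.

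**Lemma 8.** *The existence of a monotone model is $\Sigma^1_2$-hard.*

*Proof.* Consider nondeterministic machines with counters $v=(v_1,\dots,v_d)$ and an oracle $Z\subseteq\mathbb N$. Each transition has a guard, which is a Boolean combination of tests $v_c=0$ and $v_1\in Z$. It increments a counter, decrements one, or leaves the counters unchanged. The guard of a decrement ensures that the counter is positive. Some transitions are *marked*. Call $Z$ *good* if no run from $(q_0,\bar0)$ takes infinitely many marked transitions.

The existence of a good oracle is $\Sigma^1_2$-hard. Indeed, every $\Sigma^1_2$ predicate of $n$ has the form
$$\exists Z\subseteq\mathbb N\ \forall f\in\mathbb N^{\mathbb N}\ \exists m\ Q(n,Z{\restriction}m,f{\restriction}m)$$
with $Q$ computable [13]. In round $m$, let the machine stop if $Q$ holds. Otherwise it takes a marked transition, guesses $f(m)$ and starts the next round.

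In writing $\chi$ we may use unary predicates, by reading $P(t)$ as $t<f_P(t)$. On a well-order without a maximum, every subset is represented in this way by a monotone function: send $a$ to its successor if $a\in P$, and to itself otherwise.

We use functions $I_c,D_c,b,o,g_q$ and predicates $\mathit{zero}_c,Z,\mathit{act}_q$, where $c$ ranges over counters and $q$ over states. Let $\chi$ be the conjunction of the following.

1. $D_cI_cx=x$, $\ I_cI_{c'}x=I_{c'}I_cx$, $\ bI_cx=I_cbx$ and $bg_qx=bx$.
2. $\mathit{zero}_c(ox)$, $\ \neg\mathit{zero}_c(I_cx)$ and $\mathit{zero}_c(bx)\leftrightarrow\mathit{zero}_c(x)$.
3. $\mathit{zero}_c(I_{c'}x)\leftrightarrow\mathit{zero}_c(x)$ for $c'\ne c$, and $Z(I_cx)\leftrightarrow Z(x)$ for $c\ne1$.
4. $\mathit{zero}_c(x)\vee I_cD_cx=x$.
5. $\mathit{act}_{q_0}(ox)$ and, for each transition from $q$ to $q'$ with guard $\xi$,
$$\mathit{act}_q(x)\wedge\xi(x)\ \to\ \mathit{act}_{q'}(Hx)\wedge g_{q'}Hx\le Hg_qx .$$

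In item 5, $H$ is $I_c$, $D_c$ or the identity, according to the operation of the transition. The guard is written with $\mathit{zero}_c$ and $Z$. The inequality is strict if the transition is marked.

Suppose that $Z$ is good. On the reachable configurations, the relation "$C'$ is reached from $C$ by a run with a marked transition" is well-founded. Its ordinal rank $\mathrm{rk}$ never increases along a transition, and it decreases along marked ones. Give unreachable configurations rank $0$, and let $\lambda$ be a limit ordinal above all ranks.

Order $\mathbb N^d\times\lambda$ lexicographically. With $\mathbf e_c$ the $c$-th unit vector, put
$$I_c(v,\beta)=(v+\mathbf e_c,\beta),\quad b(v,\beta)=(v,0),\quad o(v,\beta)=(\bar0,0),\quad g_q(v,\beta)=(v,\mathrm{rk}(q,v)).$$
Let $D_c(a)$ be the least $a'$ with $I_c(a')\ge a$. All these functions are monotone. At $(v,\beta)$, let the predicates say respectively that $v_c=0$, that $v_1\in Z$, and that $(q,v)$ is reachable. Then items 1–5 hold.

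Conversely, take a monotone model and a point $a_{\bar0}$ in the range of $o$. Put $a_v=I_1^{v_1}\cdots I_d^{v_d}a_{\bar0}$. By items 1–3, $\mathit{zero}_c(a_v)$ holds iff $v_c=0$, and $Z(a_v)$ depends only on $v_1$. The latter defines an oracle.

Let $K_v=\{a:ba=ba_v\}$. We claim that $I_c$ is an order isomorphism from $K_v$ onto $K_{v+\mathbf e_c}$, with inverse $D_c$. By item 1, $I_c$ is injective, hence strictly monotone, and it maps $K_v$ into $K_{v+\mathbf e_c}$. Now let $a\in K_{v+\mathbf e_c}$. Item 2 gives $\neg\mathit{zero}_c(a)$, so $a=I_cD_ca$. Hence $I_cbD_ca=ba=I_cba_v$, and injectivity gives $D_ca\in K_v$. This proves the claim.

Assign to $(q,v)$ the ordinal position of $g_qa_v$ in the well-order $K_v$. By item 5, $\mathit{act}_q(a_v)$ holds for every reachable $(q,v)$. Isomorphisms preserve positions, so item 5 also shows that the assigned ordinal never increases along a run from $(q_0,\bar 0)$ and decreases at marked transitions. Thus the oracle is good. ∎

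The next lemma, a form of the usual stage analysis of fixed points, lets us store ordinals in worlds.

**Lemma 9.** *Let $\mathcal T$ be finite, and let $\Phi_t$, for $t\in\mathcal T$, be formulas without fixed points in the variables $X_{t'},Y_{t'}$, for $t'\in\mathcal T$. One can compute a sentence $\Psi$, with the same modalities, that is true everywhere in a model iff there are ordinals $t(w)$ such that every $w$ satisfies every $\Phi_t$ under the assignment*
$$X_{t'}=\{w':t'(w')<t(w)\},\qquad Y_{t'}=\{w':t'(w')\le t(w)\}.$$

*Proof.* Let $\Psi$ be the conjunction of the components of the simultaneous fixed point $\mu\bar X.\nu\bar Y.\bar\Phi$, written with nested fixed points by Bekić's principle. View tuples of sets as subsets of $W\times\mathcal T$. The stages of the outer fixed point are $S_\beta=\nu\bar Y.\bar\Phi(S_{<\beta},\bar Y)$, where $S_{<\beta}$ is the union of the earlier stages.

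If the stages exhaust $W\times\mathcal T$, let $t(w)$ be the least $\beta$ with $(w,t)\in S_\beta$. The equation $S_\beta=\bar\Phi(S_{<\beta},S_\beta)$ gives the required condition.

Conversely, given the ordinals, put $P_\beta=\{(w,t):t(w)\le\beta\}$. By monotonicity $P_\beta\subseteq\bar\Phi(P_{<\beta},P_\beta)$. Induction gives $P_\beta\subseteq S_\beta$. ∎

Fix $\chi$. Let $\mathcal T$ consist of the first-order subterms of $\chi$, together with $x$ and $fx$ for each function symbol $f$. We call the elements of $\mathcal T$ *registers*. There is a main sort $m$, and we want to enforce the following for all main worlds $w,w'$.

- **(C1)** $\chi$ is true when each $t$ is read as $t(w)$.
- **(C2)** For each $t$, some main world $w''$ has $x(w'')=t(w)$.
- **(C3)** If $ft,ft'\in\mathcal T$ and $t(w)\le t'(w')$, then $(ft)(w)\le(ft')(w')$.

We define each $\Phi_t$ by listing its conjuncts.

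For (C1), take letters $q_{t,t'}$. Put $q_{t,t'}\to X_t$ into $\Phi_{t'}$, and $\neg q_{t,t'}\to Y_{t'}$ into $\Phi_t$. Then $q_{t,t'}$ holds at $w$ iff $t(w)<t'(w)$. So (C1) is expressed by a propositional formula $\hat\chi$.

For distinct sorts $e,e'$, the *link* $(e,e';\,t_1\ge t_2;\,t_3\le t_4)$ consists of the conjuncts
$$e\to\Diamond^-(e'\wedge Y_{t_2})\ \text{ in }\Phi_{t_1},\qquad e'\to[e]Y_{t_3}\ \text{ in }\Phi_{t_4}.$$
It ensures that each $e$-world $w$ has an $e'$-predecessor $w'$ with $t_1(w)\ge t_2(w')$ and $t_3(w)\le t_4(w')$. The diamond carries one inequality against the edge, and the box carries the other along it.

For (C2), take new sorts $u_t,u_t'$ for each $t$, with the links
$$(m,u_t;\,t\ge t;\,t\le t),\quad(u_t,u'_t;\,t\ge t;\,t\le t),\quad(u'_t,m;\,t\ge x;\,t\le x).$$

For (C3), take new sorts $v_\kappa,v_\kappa'$ for each ordered pair $\kappa=(ft,ft')$ of registers, with the links
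$$(m,v_\kappa;\,t\ge t;\,ft\le ft),\quad(v_\kappa,v'_\kappa;\,t\ge t;\,ft\le ft)$$
and the conjuncts
$$v'_\kappa\to[m]X_{t'}\ \text{ in }\Phi_t,\qquad m\to[v'_\kappa]Y_{ft}\ \text{ in }\Phi_{ft'}. \tag{2}$$

Let $\Psi$ be given by Lemma 9, and put $\varphi_\chi:=m\wedge\mathsf A(\Psi\wedge(m\to\hat\chi))$.

**Lemma 10.** *If $\chi$ has a monotone model, then $\varphi_\chi$ holds in a sorted tournament. It remains true when edges are added inside sorts.*

*Proof.* The worlds are the pairs $(a,e)$ of a point and a sort. Register $t$ of $(a,e)$ holds the value $t(a)$, viewed as an ordinal, and the letters $q_{t,t'}$ are set accordingly.

For a link from $e$ to $e'$, draw the edges $(a,e')\to(a,e)$. The exception is the link from $u'_t$ to $m$, for which we draw $(t(a),m)\to(a,u'_t)$. Orient all other pairs between the two sorts of a link from $e$ to $e'$. Then the conjuncts of all links hold.

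For $\kappa=(ft,ft')$, put $(a,v'_\kappa)\to(a',m)$ if $t'(a')<t(a)$, and draw the opposite edge otherwise. In the second case $f(t(a))\le f(t'(a'))$ by monotonicity. So (2) holds.

No pair of sorts has been treated twice. Orient the remaining pairs of differently sorted worlds arbitrarily. No conjunct depends on them, or on edges inside sorts. Now apply Lemma 9. ∎

**Lemma 11.** *If $\varphi_\chi$ has a model in which any two different sorts are joined, then $\chi$ has a monotone model.*

*Proof.* Take ordinals as in Lemma 9. Conditions (C1) and (C2) hold by construction.

For (C3), suppose $t(w)\le t'(w')$. The two links give a $v'_\kappa$-world $z$ with $t(z)\le t(w)$ and $(ft)(w)\le(ft)(z)$. If $z\to w'$, then (2) gives $t'(w')<t(z)\le t(w)$, a contradiction. Hence $w'\to z$, and (2) gives $(ft)(z)\le(ft')(w')$, as required.

Let $V$ be the set of ordinals $x(w)$ for main worlds $w$, and define $f(x(w)):=(fx)(w)$. By (C3) this is well defined and monotone, and by (C2) it maps $V$ to $V$.

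Given $ft\in\mathcal T$ and a main $w$, choose a main $w''$ with $x(w'')=t(w)$. Applying (C3) in both directions gives $(ft)(w)=(fx)(w'')=f(t(w))$. By induction, $t(w)$ is the value of $t$ at the point $x(w)$. So (C1) says that $V$ satisfies $\forall x\,\chi$. ∎

Over tournaments, $\mathsf A\psi$ is equivalent to $\psi\wedge\Box\psi\wedge\Box^-\psi$. Theorem 7 therefore follows from Lemmas 8, 10 and 11 and Proposition 2.

## 5 Satisfiability problem of $\mu_{\mathcal B}\mathrm{PML}(p,s,\neg,\cap)$

**Theorem 12.** *Fix a finite vocabulary $\tau$ and a set $\mathcal B$ of terms.*

1. *If all terms in $\mathcal B$ are symmetric, and any two of equal arity are comparable under inclusion, then satisfiability for $\mu_{\mathcal B}\mathrm{PML}(p,s,\neg,\cap)[\tau]$ is ExpTime-complete.*
2. *Otherwise satisfiability is $\Sigma^1_2$-complete, and finite satisfiability is undecidable.*

We begin with part 2. Permuting the positions $1,\dots,k$ of a term only permutes the arguments of its box. So we may assume that $\mathcal B$ is closed under such permutations.

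**Lemma 13.** *In case 2 there are $T,T'\in\mathcal B$ of equal arity such that $T$ and $(T')^{(0\,1)}$ are incomparable.*

*Proof.* If all terms in $\mathcal B$ are symmetric, take two incomparable ones. Otherwise let $B\in\mathcal B$ be non-symmetric. The transpositions $(0\,i)$ generate all permutations, so $B^{(0\,i)}\ne B$ for some $i$. Take $T=T'=B^{(1\,i)}$, or $T=T'=B$ if $i=1$. Then $T^{(0\,1)}\neq T$, so the two are incomparable. ∎

*Proof of Theorem 12(2).* Let $T,T'$ be as in Lemma 13, of arity $k+1$. Take new letters $b_2,\dots,b_k$ and order the sorts linearly. For distinct sorts, let $T_{ee'}$ be $T$ if $e<e'$, and $T'$ otherwise.

Every $\tau$-model has a *derived graph* on its worlds that have a sort. We put $x\to y$ iff $x,y$ have different sorts $e,e'$ and $(x,y,z_2,\dots,z_k)\in T_{ee'}$ for some worlds $z_i\Vdash b_i$. Its modalities are definable:
$$\Box\psi\equiv\bigwedge_{e\ne e'}\big(e\to[T_{ee'}](e'\to\psi,\neg b_2,\dots,\neg b_k)\big),$$
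$$\Diamond\psi\equiv\bigvee_{e\ne e'}\big(e\wedge\langle T_{ee'}\rangle(e'\wedge\psi,b_2,\dots,b_k)\big).$$
For $\Diamond^-$, use $T_{e'e}^{(0\,1)}$ in place of $T_{ee'}$ in the second formula.

Translate $\varphi_\chi$ in this way, restricting $\mathsf A$ to worlds with a sort. Add the conjuncts $\mathsf Eb_i$ and, for $e<e'$,
$$\mathsf A\big(e\to[\neg T\cap\neg (T')^{(0\,1)}](\neg e',\neg b_2,\dots,\neg b_k)\big).$$
All inductive boxes of the result use $T$ or $T'$. In any model of it, the derived graph satisfies $\varphi_\chi$ and has all pairs of different sorts joined. So Lemma 11 applies.

Conversely, take the sorted tournament of Lemma 10. Add worlds $z_2,\dots,z_k$ without sorts, with $z_i$ the only world satisfying $b_i$. Consider $x,y$ such that the sort of $x$ is smaller than that of $y$. If $x\to y$, give $(x,y,z_2,\dots,z_k)$ a table in $T\setminus(T')^{(0\,1)}$. Otherwise give it a table in $(T')^{(0\,1)}\setminus T$. These tuples have distinct entries and distinct underlying sets, so the assignments do not conflict. Complete the model arbitrarily. The added conjuncts hold, and the derived graph is the given one.

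With Lemma 8 and Proposition 2, this proves $\Sigma^1_2$-completeness. The construction preserves finiteness. Applying it to the formula of Section 3 shows that finite satisfiability is undecidable. ∎

We turn to part 1. The reduction adapts those of [5, 7], whose axioms guarantee that every tuple can be given some table. With least fixed points this is not enough, because the table that we give may create an infinite descent. We therefore make each box of $\mathcal B$ inspect in advance the tuples that will be forced into its term. The chain condition lets us choose a table that avoids all the other terms of $\mathcal B$ at once.

**Lemma 14.** *A sentence can be transformed in polynomial time into an equisatisfiable sentence $q_0\wedge\mathsf A\bigwedge(\Delta_1\cup\Delta_2)$, where*

- *the members of $\Delta_1$ have the form $q\to[T](q_1,\dots,q_k)$, with letters $q,q_i$;*
- *the members of $\Delta_2$ are sentences all of whose boxes have terms in $\mathcal B$.*

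*Proof.* Given $\varphi$, start with $\Delta_2=\{q_0\to\varphi\}$. While there is a non-inductive $\nu$-subformula, choose an outermost one, $\nu X.\psi$. It is a sentence, since any free variable would make it inductive. Replace it by a new letter $q$, and add $q\to\psi[q/X]$ to $\Delta_2$. This preserves satisfiability, because the greatest fixed point is the largest post-fixed point. No subformula becomes inductive.

Afterwards, every subformula with a free variable is inductive. So every box $[T](\psi_1,\dots,\psi_k)$ with $T\notin\mathcal B$ is a sentence. Working from the inside out, replace each such box by a new letter $q$. Add $q\to[T](q_1,\dots,q_k)$ to $\Delta_1$ and $q_i\to\psi_i$ to $\Delta_2$, with new letters $q_i$. ∎

Fix such a sentence, of length $n$. A *labelled model* consists of a set $W$, a valuation, and a set $H$ of pairs $(\bar w,\rho)$ of a tuple and a table of the same arity. We require that $H$ is closed under $(\bar w,\rho)\mapsto(\bar w\gamma,\rho\gamma)$. A term $T$ holds of $\bar w$ if $(\bar w,\rho)\in H$ for some $\rho\in T$. A tuple may have several tables or none. Over labelled models, $\mathsf A$ is a primitive global modality.

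A pair $(\bar w,\rho)$ is *illegal* if, for some permutation $\gamma$ and some $q\to[T](q_1,\dots,q_k)$ in $\Delta_1$,
$$\rho\gamma\in T,\qquad w_{\gamma(0)}\Vdash q,\qquad w_{\gamma(i)}\not\Vdash q_i\ \text{ for all }i\geq1.$$
Otherwise it is *legal*. This depends only on the valuation.

Tuples with repeated entries need care. A *pattern* is an equivalence relation $\varepsilon$ on $\{0,\dots,k\}$. A tuple *fits* $\varepsilon$ if it is constant on each class. A table is *$\varepsilon$-invariant* if it is fixed by every permutation that preserves each class.

Let $B$ be a member of $\mathcal B$ or the empty term of some arity. Define $F_B$ to be the set of tuples $\bar w$ that fit some $\varepsilon$ such that every $\varepsilon$-invariant table legal for $\bar w$ lies in $B$. Since $B$ is symmetric, $F_B$ is closed under permutations.

The box $[F_B](\psi_1,\dots,\psi_k)$ can be expressed with $\mathsf A$ alone. For each $\rho$, the tuples for which $\rho$ is illegal form a union of $O(n)$ products of sets defined by literals. For fixed $\varepsilon$, we intersect these unions over the boundedly many $\varepsilon$-invariant tables outside $B$. This gives a union of polynomially many products $\alpha_0\times\dots\times\alpha_k$, with each $\alpha_i$ a conjunction of literals.

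For one such product, put $\chi_0=\neg\alpha_0$ and $\chi_i=\neg\alpha_i\vee\psi_i$ for $i\geq 1$. Let $C_0$ be the class of $0$. The box over the tuples of the product that fit $\varepsilon$ is
$$\bigvee_{i\in C_0}\chi_i\ \vee\bigvee_{\text{classes }C\ne C_0}\mathsf A\bigvee_{i\in C}\chi_i .$$
We let $[F_B](\bar\psi)$ be the conjunction of these formulas over all patterns and products. It is positive in the $\psi_i$.

Obtain $\Theta$ from the sentence of Lemma 14 as follows. In $\Delta_2$, recursively replace each $[B](\bar\psi)$ by $[B](\bar\psi)\wedge[F_B](\bar\psi)$. For each arity in $\tau$, add the conjunct $\mathsf A[F_\emptyset](\bot,\dots,\bot)$. Then $\Theta$ has polynomially many distinct subformulas.

**Lemma 15.** *The original sentence is satisfiable iff $\Theta$ has a labelled model.*

*Proof.* View an ordinary model of the normal form as a labelled model. The table of a tuple is legal, and it is $\varepsilon$-invariant whenever the tuple fits $\varepsilon$. Hence $B$ holds of every tuple in $F_B$, and $F_\emptyset$ is empty. So $\Theta$ holds.

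Conversely, take a labelled model of $\Theta$. By $\Delta_1$, every pair in $H$ is legal. Since $F_\emptyset$ is empty, a tuple $\bar w$ that fits $\varepsilon$ has a legal $\varepsilon$-invariant table. Choose such a table $\rho(\bar w,\varepsilon)$ lying in as few terms of $\mathcal B$ as possible. The terms of this arity form a chain, so the sets $\{B\in\mathcal B:\rho\in B\}$ are nested as $\rho$ varies. Therefore, for all $B\in\mathcal B$,
$$\rho(\bar w,\varepsilon)\in B\quad\text{implies}\quad\bar w\in F_B. \tag{3}$$

Let $H'$ consist of $H$, all pairs $(\bar w,\rho(\bar w,\varepsilon))$, and their permutations. All its pairs are legal, so $\Delta_1$ still holds. Diamonds only gain witnesses. By (3) and symmetry, every tuple added to a term $B\in\mathcal B$ lies in $F_B$. So $[B](\bar\psi)\wedge[F_B](\bar\psi)$ over $H$ implies $[B](\bar\psi)$ over $H'$, for the same values of the arguments. By induction on formulas and monotonicity of fixed points, the original $\Delta_2$ holds everywhere over $H'$.

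It remains to build an ordinary model, with a map $\pi$ onto $W$. Start with a copy of $W$ and repeat the following step $\omega$ times. For every existing world $x$ and every $(\bar w,\rho)\in H'$ with $w_0=\pi(x)$, add new worlds $x_1,\dots,x_k$ with $\pi(x_i)=w_i$. Give $(x,x_1,\dots,x_k)$ the table $\rho$. These tuples have distinct entries and distinct underlying sets, so there are no conflicts.

From each remaining orbit of tuples under permutations, choose a representative $\bar x$. Let $\varepsilon$ be the pattern of equalities in $\bar x$, and give $\bar x$ the table $\rho(\pi\bar x,\varepsilon)$. Every permutation fixing $\bar x$ fixes this table, so the assignment extends consistently to the orbit. Pull back the valuation along $\pi$.

Every tuple, with its table, now projects into $H'$. Every pair in $H'$ lifts at every preimage of its first world. Hence taking preimages under $\pi$ commutes with all modalities. By induction on approximants, it also commutes with fixed points. So the new model satisfies the normal form. ∎

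*Proof of Theorem 12(1).* We decide satisfiability over labelled models by the usual reification of tuples (see, e.g., [4]). Take a binary symbol $E_{\rho,i}$ for each table and position. A model over these symbols represents the labelled model generated by the pairs $(\bar w,\rho)$ for which some $z$ satisfies $E_{\rho,i}(z,w_i)$ for all $i$. Under this representation,
$$\langle T\rangle(\psi_1,\dots,\psi_k)\equiv\bigvee_{\rho,\gamma:\ \rho\gamma\in T}\langle E_{\rho,\gamma(0)}^{-1}\rangle\bigwedge_{i=1}^k\langle E_{\rho,\gamma(i)}\rangle\psi_i,$$
and dually for boxes.

Every infinite labelled model has such a representation: use a different world $z$ for each pair in $H$. A finite labelled model can first be replaced by infinitely many disjoint copies, which does not change the truth of $\Theta$. The translation of $\Theta$ has polynomially many distinct subformulas. Propositions 1 and 2 complete the proof. ∎

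## 6 Satisfiability problem of $\mu_{\mathcal B}\mathrm{PML}(\neg)$

In this section the vocabulary may be infinite and the arities unbounded. Up to equivalence, each term is $R$ or $\neg R$ for some symbol $R$.

**Theorem 16.** *If $\mathcal B$ contains both $R$ and $\neg R$ for some $R$, then satisfiability for $\mu_{\mathcal B}\mathrm{PML}(\neg)[\tau]$ is undecidable. Otherwise it is ExpTime-complete.*

*Proof.* Suppose $R,\neg R\in\mathcal B$. In the formula $\varphi$ of Section 3, read $\Box\psi$ as $[R](\psi,\bot,\dots,\bot)$, and $\Diamond$ dually. Thus $x\to y$ means that some $R$-tuple begins with $x,y$. Put $\boxminus\psi:=[\neg R](\psi,\bot,\dots,\bot)$. For each critical pair $\{e,e'\}$, add the conjunct
$$\mathsf A\,\mu X.\big(e\to\boxminus(e'\to\boxminus(e\to X))\big).$$
If an $e$-world $x$ and an $e'$-world were not adjacent, then $x$ would enter this fixed point before itself. So every model yields a solution, by Lemma 6.

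Conversely, take the model of Lemma 5 and let $R(x,y,\bar z)$ hold iff $x\to y$. Between different sorts, $\boxminus$ then follows the reversed edges. Critical pairs induce finite acyclic graphs, so the added conjuncts hold.

In the other case we use the reduction of Section 5 with two changes. We treat each symbol $R$ of the input separately, with the two tables $R$ and $\neg R$. We also allow only the identity permutation and the pattern whose classes are singletons. At most one term of $\mathcal B$ belongs to each symbol, so (3) holds. The final model construction is valid because tables can now be assigned independently to each tuple and each symbol. In Section 5 the vocabulary was fixed only to bound the numbers of tables, permutations and patterns. These are now $2$, $1$ and $1$ for each symbol, so we again obtain polynomially many distinct subformulas. ∎

The window operator of [5] is a box over $\neg R$ with negated arguments. Theorem 16 thus shows that the polyadic μ-calculus stays in ExpTime when windows are applied to sentences, and becomes undecidable when they take part in unrestricted recursion. This agrees with [8], since the standard translation of PDL into the μ-calculus produces no inductive boxes.

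## 7 Conclusions

We have determined through which sets of boxes least fixed points can recurse while the two ExpTime bounds of [5] remain valid. For PML(p,s,¬,∩) over a fixed finite vocabulary, the terms must be symmetric and form a chain in each arity. Every other choice gives a $\Sigma^1_2$-complete problem. For PML(¬), the set must not contain a relation together with its complement. The lower bounds come from tournaments, over which even the ordinary μ-calculus is undecidable.

We leave two questions open. The first is whether CTL is decidable over tournaments. Our fixed point selects edges by the sorts of both endpoints, whereas the until operator of CTL selects only worlds. The second is whether Theorem 12(2) retains $\Sigma^1_2$-hardness when inductive diamonds are forbidden. Undecidability does persist in that case, because the formula of Section 3 has no inductive diamonds.
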